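# COPOSITIVE LYAPUNOV FUNCTIONS ONE ENTRY AWAY FROM A Z-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** By results of Moldovan and Gowda, positive stability of a **Z**-matrix $A$ decides whether some strictly copositive $D$ makes $A^TD+DA$ strictly copositive. For such matrices, the question can therefore be answered in polynomial time. It is shown here that the question becomes strongly coNP-hard when a single off-diagonal entry of $A$ is positive. The corresponding question for $D-A^TDA$, which is easy for nonnegative $A$, becomes strongly coNP-hard when a single entry is negative. Moreover, in each order $n\ge 6$, every fixed semidefinite representable subcone of the copositive cone fails to certify some solvable instance of each of these two kinds.

**Key words.** Copositive Lyapunov function, Completely positive cone, **Z**-matrix, Lyapunov and Stein transformations, coNP-hardness, Spectrahedral shadow.

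**AMS subject classifications.** 15B48, 68Q17, 90C22, 93D30.

## 1. Introduction.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product. Write $\mathcal E_n$ for the cone of matrices copositive on $\mathbb R^n_+$, and $\mathcal K_n$ for its dual, the completely positive cone. The interior $\mathcal E_n^\circ$ consists of the strictly copositive matrices. For $A\in\mathbb R^{n\times n}$, put
$$L_A(X):=AX+XA^T,\qquad S_A(X):=X-AXA^T .$$
We study two properties of $A$:

**(L)** There is a $D\in\mathcal E_n^\circ$ with $L_{A^T}(D)\in\mathcal E_n^\circ$.

**(S)** There is a $D\in\mathcal E_n^\circ$ with $S_{A^T}(D)\in\mathcal E_n^\circ$.

They say that $\dot x+Ax=0$, respectively $x(k+1)=Ax(k)$, has a quadratic Lyapunov function on the orthant. Çamlıbel and Schumacher [4] asked for necessary and sufficient conditions for the existence of such functions on a cone. Bundfuss and Dür [3] gave conditions in terms of systems of linear inequalities. For a **Z**-matrix (one with no positive off-diagonal entry), there is a much simpler answer, because the following are equivalent [11], [7, Theorem 3.8]:

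(i) $A$ has property (L).

(ii) $A$ is positive stable.

(iii) $Ad>0$ for some vector $d>0$.

Likewise, a nonnegative $A$ has property (S) exactly when it is Schur stable [7, Theorem 5.3], that is, when $I-A$ satisfies (iii). In both cases, one linear program settles the matter. Gowda [7] proves versions of these results for general cones, and so answers the question for systems that leave the cone invariant.

Without invariance, (i) need not imply (ii). One may still hope for some efficient criterion when the sign pattern is only slightly violated. Call $A$ a *near-**Z**-matrix* if exactly one of its off-diagonal entries is positive, and *nearly nonnegative* if exactly one of its entries is negative. We prove the following.

(a) Deciding (L) for near-**Z**-matrices and deciding (S) for nearly nonnegative matrices are both strongly coNP-hard (Theorem 5.2). For (L), this remains true if $D$ must be positive definite.

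(b) For near-**Z**-matrices with polynomially bounded integer entries, it is NP-hard to tell whether the best decay rate certified by (L) is at most $-1$ or at least $1$ (Theorem 5.4).

(c) Let $n\ge6$, and let $\mathcal R\subseteq\mathcal E_n$ be any semidefinite representable cone. Some near-**Z**-matrix has property (L) although $L_{A^T}(D)\notin\mathcal R$ for every $D\in\mathcal E_n^\circ$. The analogous statement holds for (S) (Theorem 6.2).

Testing a given matrix for copositivity [12] or complete positivity [6] is known to be hard, and the first fact is cited as an obstacle to computing copositive Lyapunov functions [16]. It does not, however, settle the existence question. Indeed, for $A=I$, checking a proposed $D$ is hard while existence is trivial. The existence of quadratic Lyapunov functions is known to be hard to decide for cubic vector fields [1], and exact criteria are known for planar systems with state-dependent switching [8]. To our knowledge, no hardness result for (L) or (S) has appeared, even for unrestricted $A$. Statement (c) uses the theorem of Bodirsky, Kummer, and Thom [2] that $\mathcal E_n$ has no semidefinite representation for $n\ge5$.

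The proofs rest on one construction. Given a suitable $T\in\mathcal S^N$, we build a near-**Z**-matrix of order $N+1$ that has property (L) precisely when $T$ is *not* completely positive. Section 2 prepares this construction, Section 3 carries it out, and Section 4 gives its Stein counterpart. Sections 5 and 6 derive the lower bounds.

## 2. Preliminaries.

We identify $D\in\mathcal S^n$ with the form $D[x]:=x^TDx$. Then $L_{A^T}(D)[x]$ is minus the derivative of $D[x]$ along $\dot x+Ax=0$, and $S_{A^T}(D)[x]=D[x]-D[Ax]$. Time is denoted by $\theta$, the vector of ones by $\mathbf 1$, and the Euclidean norm by $\|\cdot\|$.

The adjoints of $L_{A^T}$ and $S_{A^T}$ are $L_A$ and $S_A$. Their eigenvalues have the forms $\lambda+\mu$ and $1-\lambda\mu$, respectively, where $\lambda,\mu$ are eigenvalues of $A$.

The last step of the next proof is the compactness argument familiar from Finsler's lemma.

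**Proposition 2.1.** *Let $L$ be an invertible linear transformation on $\mathcal S^n$. Suppose that $X,D_0\in\mathcal S^n$, $0\ne w\in\mathbb R^n_+$, and $\gamma>0$ satisfy:*

*(i) $L^*(X)=-\gamma ww^T$;*

*(ii) $D_0\in\mathcal E_n$, $L(D_0)\in\mathcal E_n$, and every zero of $D_0$ in $\mathbb R^n_+$ is a multiple of $w$.*

*Then $\langle L(D),X\rangle<0$ for all $D\in\mathcal E_n^\circ$. There is a $D\in\mathcal E_n^\circ$ with $L(D)\in\mathcal E_n^\circ$ if and only if $X\notin\mathcal K_n$. If $D_0$ is positive semidefinite with kernel $\mathbb Rw$, such a $D$ can be chosen positive definite.*

*Proof.* By (i),
$$\langle L(D),X\rangle=-\gamma D[w]\qquad(D\in\mathcal S^n).\tag{2.1}$$
This gives the first assertion and, by duality, the necessity of $X\notin\mathcal K_n$.

Conversely, let $X\notin\mathcal K_n$. Choose $P\in\mathcal E_n$ with $\langle P,X\rangle<0$. After adding a small multiple of $I$, we may assume that $P\in\mathcal E_n^\circ$. By (2.1), $D_1:=L^{-1}(P)$ satisfies $D_1[w]>0$. Hence $D_0$ is positive on the compact set
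$$\{x\in\mathbb R^n_+:\ \|x\|=1,\ D_1[x]\le0\}.$$
It follows that $D:=D_1+MD_0\in\mathcal E_n^\circ$ for large $M>0$. Also, $L(D)=P+ML(D_0)\in\mathcal E_n^\circ$. For the last assertion, replace $\mathbb R^n_+$ by $\mathbb R^n$ in the displayed set. ∎

We shall apply this with $n=N+1$ and $X=1\oplus T$, in coordinates adapted to $T$. A *frame* for $T\in\mathcal S^N$ consists of a vector $g>0$ in $\mathbb R^N$, a matrix $G\in\mathbb R^{N\times m}$ of rank $m\ge1$, a number $\beta>0$, and a subspace $U\subseteq\mathbb R^N$ such that:

(F1) $T=gg^T+GG^T$ and $\mathbf 1^TG=0$;

(F2) the first row of $G$ is $\beta g_1e_1^T$, and $g+\beta Ge_1\ge0$;

(F3) $U$ is a complement of the column space of $[\,g\ \ G\,]$, and $\mathbf 1^Tu=u_1=0$ for all $u\in U$.

**Proposition 2.2.** *If $N\ge2$, every positive definite, entrywise nonnegative $T\in\mathcal S^N$ has a frame.*

*Proof.* Put $g:=T\mathbf 1/\sqrt{\mathbf 1^TT\mathbf 1}>0$. By the Cauchy–Schwarz inequality, $T-gg^T$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. Write it as $GG^T$ with $G\in\mathbb R^{N\times(N-1)}$. The first row of $G$ is nonzero, as $e_1\notin\mathbb R\mathbf 1$. After multiplying $G$ on the right by an orthogonal matrix, this row is $\beta g_1e_1^T$ with $\beta>0$. Then $g+\beta Ge_1=Te_1/g_1\ge0$. Take $U=\{0\}$. ∎

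Given a frame, each $x\in\mathbb R^{N+1}$ can be written uniquely as
$$x=(s,y),\qquad y=tg+Gz+u\qquad(s,t\in\mathbb R,\ z\in\mathbb R^m,\ u\in U).$$
By (F1)–(F3),
$$t=\frac{\mathbf 1^Ty}{\mathbf 1^Tg},\qquad t+\beta z_1=\frac{y_1}{g_1}.\tag{2.2}$$
Thus $s,t\ge0$ on the orthant, and there $t=0$ forces $y=0$. We write $v:=(t,s,z)\in\mathbb R^{m+2}$ and define $\Phi v:=(s,\,tg+Gz)$. Then
$$X:=\Phi\Phi^T=1\oplus T,\qquad w:=\Phi e_1=(0,g).\tag{2.3}$$
Note that $X\in\mathcal K_{N+1}$ if and only if $T\in\mathcal K_N$.

## 3. Near-Z-matrices and Lyapunov transformations.

Fix a frame for $T$ and a number $\kappa>2$, and let $n=N+1$. Let $J$ be the skew-symmetric matrix given by $(Jz)_i=z_{i-1}-z_{i+1}$, where $z_0=z_{m+1}=0$. Define $A\in\mathbb R^{n\times n}$ by requiring that $\dot x+Ax=0$ be the system
$$\dot t=\kappa t+s,\qquad \dot s=-t-\beta z_1,\qquad \dot z=\beta se_1+Jz,\qquad \dot u=-u.\tag{3.1}$$
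The first three equations have the form $\dot v=Bv$, where
$$B+B^T=2\kappa e_1e_1^T.\tag{3.2}$$
Up to sign and diagonal similarity, the tridiagonal matrix $B$ is in the Schwarz form of classical stability theory [15].

**Theorem 3.1.** *The matrix $A$ defined by (3.1) satisfies the following.*

*(a) It has property (L) if and only if $T\notin\mathcal K_N$. In that case, $D$ can be chosen positive definite.*

*(b) $\langle L_{A^T}(D),1\oplus T\rangle<0$ for every $D\in\mathcal E_n^\circ$.*

*(c) No nonzero trajectory stays in $\mathbb R^n_+$ for all $\theta\ge0$.*

*(d) If $\kappa$ is sufficiently large, $A$ is a near-**Z**-matrix.*

*Proof.* We verify the hypotheses of Proposition 2.1 for $L=L_{A^T}$, with $X$ and $w$ as in (2.3). Since $A\Phi=-\Phi B$, equation (3.2) gives
$$L_A(X)=-\Phi(B+B^T)\Phi^T=-2\kappa ww^T.$$
The form
$$D_0[x]:=s^2+\|z\|^2+\|u\|^2$$
is positive semidefinite with kernel $\mathbb Rw$. By (3.1),
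$$L_{A^T}(D_0)[x]=2st+2\|u\|^2,\tag{3.3}$$
which is nonnegative on the orthant.

For invertibility, let $Bv=\lambda v$ with $v\ne0$ complex. If $t=0$, the rows of this equation give successively $s=0$, $z_1=0,\dots,z_m=0$. Hence $t\neq0$. By (3.2),
$$(\operatorname{Re}\lambda)\|v\|^2=\kappa|t|^2>0.$$
If $\lambda=1$, then $s=(1-\kappa)t$, and the last equation yields $\kappa\ge1+(\kappa-1)^2$. This is false for $\kappa>2$. Every eigenvalue of $A$ is either $1$ or the negative of an eigenvalue of $B$. So no two of them, equal or distinct, add up to zero, and $L_{A^T}$ is invertible. Proposition 2.1 now gives (a) and (b).

Suppose a trajectory stays in the orthant. By (3.3), $z$ is bounded along it. If $t$ is ever positive, then $\dot t\ge\kappa t$ gives $t\to\infty$. Then $\dot s\to-\infty$, contradicting $s\ge0$. Thus $t\equiv0$, so $y\equiv0$ and $s=\dot t-\kappa t\equiv0$. This proves (c).

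By (2.2), the system in the original coordinates is
$$\dot s=-\frac{y_1}{g_1},\qquad \dot y=s(g+\beta Ge_1)+\kappa\,\frac{\mathbf 1^Ty}{\mathbf 1^Tg}\,g+(GJz-u).\tag{3.4}$$
The first row of $A$ therefore has just one nonzero entry, which is off-diagonal and positive. In the second equation, the coefficient of $s$ is nonnegative by (F2), and $GJz-u$ is a linear function of $y$ that does not depend on $\kappa$. Since $g>0$, all coefficients in that equation are nonnegative for large $\kappa$. This proves (d). ∎

## 4. Nearly nonnegative matrices and Stein transformations.

Again fix a frame for $T$. Choose $\kappa>1$, and choose $h>0$ so small that
$$\nu:=1+h^2(1+\beta^2)\le2\quad\text{and}\quad 2h^2\,\mathbf 1^Tg<g_1.\tag{4.1}$$
In particular, $h<1$. Put $r:=(s-ht-h\beta z_1)/\nu$ and
$$\hat t:=t+2hr,\qquad \hat s:=2r-s,\qquad \hat z:=z+2h\beta re_1 .$$
The map $v\mapsto\hat v:=(\hat t,\hat s,\hat z)$ is the reflection in the hyperplane $r=0$, followed by a change of sign of the second coordinate. Hence it is orthogonal. It also satisfies
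$$\hat t-h\hat s=t+hs.\tag{4.2}$$

Let $Rz:=(z_2,\dots,z_m,(-1)^{m+1}z_1)$. The matrix $R$ is orthogonal, and each of its eigenvectors has $z_1\ne0$. Since $R^m=(-1)^{m+1}I$, it does not have the eigenvalue $-1$. Define $A\in\mathbb R^{n\times n}$, where $n=N+1$, by
$$A:\ (t,s,z,u)\longmapsto(\kappa\hat t,\ \hat s,\ R\hat z,\ 0).\tag{4.3}$$

**Theorem 4.1.** *The matrix $A$ defined by (4.3) satisfies the following.*

*(a) It has property (S) if and only if $T\notin\mathcal K_N$.*

*(b) $\langle S_{A^T}(D),1\oplus T\rangle<0$ for every $D\in\mathcal E_n^\circ$.*

*(c) If $\kappa$ is sufficiently large, $A$ is nearly nonnegative.*

*Proof.* Write $Cv:=(\kappa\hat t,\hat s,R\hat z)$. Then $A\Phi=\Phi C$, and $C=\operatorname{diag}(\kappa,1,\dots,1)\,O$ with $O$ orthogonal. Therefore
$$S_A(X)=\Phi(I-CC^T)\Phi^T=-(\kappa^2-1)ww^T.$$
The form
$$D_0[x]:=(1-h^2)s^2+\|z\|^2+\|u\|^2+\frac{2h}{\kappa}\,st$$
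is copositive, and its zeros in the orthant are multiples of $w$. By (4.2),
$$D_0[Ax]=\|\hat v\|^2-(\hat t-h\hat s)^2=\|v\|^2-(t+hs)^2=(1-h^2)s^2+\|z\|^2-2hst.$$
Thus $S_{A^T}(D_0)[x]=\|u\|^2+2h(1+\kappa^{-1})st$, which is copositive.

Let $Cv=\lambda v$ with $v\ne0$ complex. Then
$$|\lambda|^2\|v\|^2=\|v\|^2+(\kappa^2-1)|\hat t|^2,$$
so $|\lambda|\ge1$. Suppose that $|\lambda|=1$. Then $\hat t=0$, hence $t=0$, and hence $r=0$. This gives
$$s=h\beta z_1,\qquad \lambda s=-s,\qquad Rz=\lambda z.$$
As $v\ne0$, we have $z\ne0$. So $z_1\ne0$, $s\ne0$, and $\lambda=-1$, which is impossible for $R$. Consequently, each eigenvalue of $A$ is zero or has modulus greater than one, and $S_{A^T}$ is invertible. Proposition 2.1 gives (a) and (b).

By (2.2),
$$\hat s=\Big(\frac2\nu-1\Big)s-\frac{2h}{\nu g_1}\,y_1,\qquad \hat t=\frac{2h}{\nu}\,s+\frac{\mathbf 1^Ty}{\mathbf 1^Tg}-\frac{2h^2}{\nu g_1}\,y_1 .\tag{4.4}$$
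In view of (4.1), the first expression has exactly one negative coefficient, and all coefficients of the second are positive. Since $Ax=(\hat s,\ \kappa\hat t g+GR\hat z)$, statement (c) follows. ∎

## 5. The complexity of properties (L) and (S).

To obtain many-one reductions with small entries, we construct a frame directly from a Boolean formula. The hardness of prescribing second moments of binary variables goes back to work on correlation polytopes [14]. Splitting a sign into three factors, as below, is a standard way to obtain pairwise independence.

Let $\varphi$ be a 3-CNF formula with $p$ variables and $q\ge1$ clauses, each on three distinct variables. Satisfiability of such formulas is NP-complete. Put $m:=3p$. A vector $z\in\{\pm1\}^m$ encodes the assignment in which variable $j$ is true exactly when $z_{3j-2}z_{3j-1}z_{3j}=1$.

Each clause depends on nine coordinates of $z$ and is false for exactly $4^3=64$ sign patterns of these coordinates. Record each such *forbidden pattern* as a vector $\sigma\in\{0,\pm1\}^m$ with nine nonzero entries. For $z\in\{\pm1\}^m$, we have $\sigma^Tz=9$ if $z$ contains the pattern, and $\sigma^Tz\le7$ otherwise. The four sign triples with a given product add up to zero, and hence so do the 64 patterns of each clause.

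Let $N:=2m+64q$. Let the rows of $G\in\mathbb R^{N\times m}$ be
$$e_1^T,\dots,e_m^T,\quad -e_1^T,\dots,-e_m^T,\quad\text{and}\quad-\tfrac17\sigma^T\ \text{ for each forbidden pattern of each clause.}$$
Together with $g:=\mathbf 1$, $\beta:=1$, and
$$U:=\{u:\ \mathbf 1^Tu=0,\ u_1=\dots=u_m=0\},$$
this is a frame for $T_\varphi:=\mathbf 1\mathbf 1^T+GG^T$. Its coordinates are
$$t=\mathbf 1^Ty/N,\qquad z_i=y_i-t\quad(1\le i\le m),\qquad u=y-t\mathbf 1-Gz.\tag{5.1}$$

**Proposition 5.1.** *The matrix $T_\varphi$ is completely positive if and only if $\varphi$ is satisfiable. If $\varphi$ is unsatisfiable, then, with $\delta:=1/169$,*
$$Q[y]:=\sum_{i=1}^m y_iy_{m+i}+\|u\|^2\ \ge\ \delta t^2\qquad(y\in\mathbb R^N_+).\tag{5.2}$$

*Proof.* Given a satisfying assignment, choose $z$ uniformly at random among its encodings. Then $\mathbb Ez=0$, $\mathbb Ezz^T=I$, and $\mathbf 1+Gz\ge0$. Hence
$$T_\varphi=\mathbb E\,(\mathbf 1+Gz)(\mathbf 1+Gz)^T\in\mathcal K_N.$$

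Now let $\varphi$ be unsatisfiable, and suppose that (5.2) fails at some $y\ge0$. We may assume $t=1$. Then $\|u\|<1/13$, and for each $i\le m$, one of
$$y_i=1+z_i,\qquad y_{m+i}=1-z_i+u_{m+i}$$
lies in $[0,1/13)$. So there is a $\bar z\in\{\pm1\}^m$ with $\|z-\bar z\|_\infty<2/13$. It contains some forbidden pattern $\sigma$, and thus $\sigma^Tz>9-18/13=99/13$. The coordinate of $y$ belonging to $\sigma$ is then less than
$$1-\frac{99}{91}+\frac1{13}=-\frac1{91},$$
a contradiction. This proves (5.2).

Finally, $\langle Q,T_\varphi\rangle=Q[\mathbf 1]+\sum_iQ[Ge_i]=m-m=0$, while the form $t^2$ has inner product $1$ with $T_\varphi$. The copositive form $Q-\delta t^2$ therefore separates $T_\varphi$ from $\mathcal K_N$. ∎

**Theorem 5.2.** *The following problems are coNP-hard under polynomial-time many-one reductions.*

*(a) Decide (L) for an $n\times n$ near-**Z**-matrix with integer entries of absolute value at most $112n$. The same holds if $D$ in (L) is required to be positive definite.*

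*(b) Decide (S) for an $n\times n$ nearly nonnegative rational matrix whose entries have absolute value at most $20$ and a common denominator at most $7n^3$.*

*Proof.* Use the frame above, with $n=N+1$ and $\kappa:=8N$. By Proposition 5.1 and Theorems 3.1 and 4.1, the resulting matrices have the respective properties exactly when $\varphi$ is unsatisfiable. It remains to check their signs and sizes.

Each row of $G$ has $\ell_1$-norm at most $2$. When $x$ is a standard unit vector, (5.1) gives $\|z\|_\infty\le1$ and $\|u\|_\infty\le4$.

(a) At such an $x$, we have $\|GJz-u\|_\infty\le8$. Since $\kappa/N=8$, all coefficients in the second equation of (3.4) lie in $[0,16]$. So $A$ is a near-**Z**-matrix. By (5.1), $7NA$ is an integer matrix, and positive scaling does not affect (L).

(b) Take $h:=1/N$. Then $\nu=1+2/N^2$, and (4.1) holds. At a standard unit vector, (4.4) gives $1/(2N)\le\hat t\le2/N$, so $4\le\kappa\hat t\le16$. Also $|r|\le1$, whence $\|\hat z\|_\infty\le2$ and $\|GR\hat z\|_\infty\le4$. Thus all entries below the first row of $A$ lie in $[0,20]$. The first row has one negative entry, and its entries lie in $[-1,1]$. A common denominator is $7N(N^2+2)\le 7n^3$. ∎

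**Remark 5.3.** (i) Unless NP = coNP, neither property has certificates of polynomial length that can be checked in polynomial time on these classes. So there is no counterpart of the vector $d$ in the Introduction.

(ii) The order $n=6p+64q+1$ is linear in $p+q$. By the sparsification lemma [10], the exponential time hypothesis excludes algorithms with running time $2^{o(n)}$ for either problem.

(iii) By (3.1) and (4.3), the similarity class of each constructed matrix depends only on $p$ and $q$. Its Jordan form thus carries no further information about $\varphi$.

(iv) By Theorem 3.1(c), every nonzero trajectory of the systems in (a) leaves the orthant, whether or not (L) holds.

The matrices of Section 3 always have the weak Lyapunov function $D_0$, so one might suspect that hardness occurs only in borderline cases. To rule this out, consider the best certified decay rate
$$\lambda^*(A):=\sup\{\lambda\in\mathbb R:\ A-\lambda I\text{ has property (L)}\}.$$
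For a **Z**-matrix, this is the least real part of an eigenvalue, by [7, Theorem 3.8].

**Theorem 5.4.** *For near-**Z**-matrices with integer entries bounded by a fixed polynomial in $n$, it is NP-hard to distinguish $\lambda^*(A)\le-1$ from $\lambda^*(A)\ge1$.*

*Proof.* Let $A$ be given by (3.1) for the frame of $T_\varphi$, with $\kappa=8N$. We have
$$L_{(A-\lambda I)^T}(D)=L_{A^T}(D)-2\lambda D.\tag{5.3}$$
If $\varphi$ is satisfiable, then (L) fails, and (5.3) gives $\lambda^*(A)\le0$. We show that otherwise $\lambda^*(A)\ge N^{-c}$, where $c$ is an absolute positive integer. The matrix $14N^{c+1}A-I$ then proves the theorem. Call a quantity *polynomial* if it is bounded in absolute value by a fixed power of $N$.

First we estimate the backward flow of $\dot v=Bv$. As in hypocoercivity arguments [17], we add cross terms to the energy. Put $k:=m+2$ and $(\xi_1,\dots,\xi_k):=(-t,s,z)$, with $\xi_j:=0$ for all other integers $j$. For $1\le j\le k$, we have $\dot\xi_j=\xi_{j-1}-\xi_{j+1}$, with the extra term $\kappa\xi_1$ when $j=1$. Let $E_j:=\xi_j^2+\xi_{j-1}\xi_{j+1}$. For $1\le j<k$, the derivative of $\xi_j\xi_{j+1}$ is $E_j-E_{j+1}$, with the extra term $-\kappa ts$ when $j=1$. Hence
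$$\Psi[v]:=k^4\kappa\|v\|^2-\sum_{j=1}^{k-1}(k-j)\xi_j\xi_{j+1}$$
has derivative
$$\dot\Psi=\sum_{j=1}^kE_j+(2k^4\kappa^2-k)t^2+(k-1)\kappa ts.$$
Each $\xi_j$ is an alternating sum of at most $k$ of the numbers $\xi_i+\xi_{i+2}$. So
$$\sum_{j=1}^kE_j=\frac12\sum_{i\in\mathbb Z}(\xi_i+\xi_{i+2})^2\ge\frac{\|v\|^2}{2k^2}.$$
Also, $(k-1)\kappa|ts|\le s^2/(4k^2)+k^4\kappa^2t^2$. Therefore $\dot\Psi\ge\|v\|^2/(4k^2)$. Since $B$ is positive stable, integration gives
$$\int_0^\infty\|e^{-\theta B}v\|^2\,d\theta\le4k^2\,\Psi[v].\tag{5.4}$$

Now let $\varphi$ be unsatisfiable, and put
$$P[v]:=\sum_{i=1}^m(t^2-z_i^2)-\frac\delta2t^2+\frac\delta4s^2 .$$
We have $y_iy_{m+i}=t^2-z_i^2+y_iu_{m+i}$. On the orthant,
$$\Big|\sum_{i=1}^m y_iu_{m+i}\Big|\le Nt\|u\|\le\frac\delta4t^2+\frac{N^2}{\delta}\|u\|^2.$$
Thus (5.2) implies
$$P[v]+\Big(1+\frac{N^2}\delta\Big)\|u\|^2\ge\frac\delta4(s^2+t^2)\ge\frac{\delta}{4N^2}\|x\|^2\qquad(x\ge0).\tag{5.5}$$

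Define $D_1[v]:=-\int_0^\infty P[e^{-\theta B}v]\,d\theta$. By (5.4), its coefficients are polynomial. Regarding $P$ and $D_1$ as forms in $x$, we have $L_{A^T}(D_1)=P$. The number $\langle P,X\rangle$ is the trace of $P$ as a form in $v$, namely $-\delta/4$. So (2.1) shows that the coefficient of $t^2$ in $D_1$ is $D_1[w]=\delta/(8\kappa)$.

By completing the square in $t$, we find a polynomial $M\ge1+N^2/\delta$ for which
$$D:=D_1+M(s^2+\|z\|^2+\|u\|^2)$$
is positive definite. By (5.1), the norm of $D$ is polynomial. By (3.3) and (5.5), $L_{A^T}(D)[x]\ge\delta\|x\|^2/(4N^2)$ on the orthant. Now (5.3) gives $\lambda^*(A)\ge N^{-c}$ for a suitable absolute $c$. ∎

## 6. Semidefinite representable subcones.

A common way to search for $D$ is to replace $\mathcal E_n$ by a tractable subcone. Examples are the sums of a positive semidefinite and a nonnegative matrix, a fixed level of a sum-of-squares hierarchy, and the polyhedral cone given by a fixed simplicial partition. Each is a *spectrahedral shadow*, that is, a linear image of the solution set of a linear matrix inequality. For **Z**-matrices, the positive semidefinite cone already suffices, by [7, Theorem 3.8] and Lyapunov's theorem.

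**Example 6.1.** Consider the near-**Z**-matrix
$$A=-\begin{bmatrix}0&-1&0&0&0&0\\5&1&2&1&1&0\\3&0&1&2&1&1\\0&1&0&1&2&1\\0&1&1&0&1&2\\3&2&1&1&0&1\end{bmatrix}=-\begin{bmatrix}0&-e_1^T\\Te_1&\mathbf 1\mathbf 1^T+\Omega\end{bmatrix}.$$
Here $T$ and $\Omega$ are the circulants with first rows $(5,3,0,0,3)$ and $(0,1,0,0,-1)$. The matrix $T$ is nonnegative and positive definite. It is not completely positive, since its inner product with Horn's copositive matrix, the circulant with first row $(1,-1,1,1,-1)$, equals $-5$.

With $w=(0,\mathbf 1)$, we have $L_A(1\oplus T)=-22ww^T$. The form
$$D_0[x]=s^2+y^TT^{-1}y-(\mathbf 1^Ty)^2/55$$
is positive semidefinite with kernel $\mathbb Rw$, and $L_{A^T}(D_0)[x]=\frac25s\,\mathbf 1^Ty$. If $-Ax=\lambda x$, then
$$(\operatorname{Re}\lambda)\,(|s|^2+y^*T^{-1}y)=|\mathbf 1^Ty|^2/11.$$
If the right side vanishes, the eigenvalue equation gives $s=0$, $y_1=0$, and $\Omega y=\lambda y$. As $\Omega$ has simple eigenvalues, its eigenvectors are Fourier vectors, which have no zero entry. So $x=0$ in this case. Hence $-A$ is positive stable and $L_{A^T}$ is invertible.

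By Proposition 2.1, $A$ has property (L), even with $D$ positive definite. Yet for every $D\in\mathcal E_6^\circ$, the matrix $A^TD+DA$ has negative inner product with $1\oplus T$. It is therefore never the sum of a positive semidefinite and a nonnegative matrix.

For the general statement, we use two known facts. Spectrahedral shadows are closed under finite intersections, linear preimages, and passage to the dual cone [13]. The cone $\mathcal E_N$ is not a spectrahedral shadow for $N\ge5$ [2]. Consequently, neither is $\mathcal K_N$.

**Theorem 6.2.** *Let $n\ge6$, and let $\mathcal R\subseteq\mathcal E_n$ be a convex cone that is a spectrahedral shadow.*

*(a) There is an $n\times n$ near-**Z**-matrix $A$ with property (L) such that $L_{A^T}(D)\notin\mathcal R$ for all $D\in\mathcal E_n^\circ$.*

*(b) There is an $n\times n$ nearly nonnegative matrix $A$ with property (S) such that $S_{A^T}(D)\notin\mathcal R$ for all $D\in\mathcal E_n^\circ$.*

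*Proof.* Put $N=n-1$. Let $\mathcal T$ be the cone of positive semidefinite, entrywise nonnegative $T\in\mathcal S^N$ with $0\oplus T\in\mathcal R^*$. It is a spectrahedral shadow. It contains $\mathcal K_N$, because $\mathcal K_n\subseteq\mathcal R^*$. Hence there is a $T\in\mathcal T\setminus\mathcal K_N$. Since $\mathcal K_N$ is closed, we may add a small multiple of $I$ and assume that $T$ is positive definite. Note that
$$1\oplus T=(1\oplus0)+(0\oplus T)\in\mathcal R^*.$$
By Proposition 2.2, $T$ has a frame. For large $\kappa$, Theorems 3.1 and 4.1 give matrices with the required sign patterns and with properties (L) and (S). Part (b) of each theorem shows that the image of $\mathcal E_n^\circ$ is disjoint from $\mathcal R$. ∎

For $n\le4$, no such result is possible. There, every copositive matrix is the sum of a positive semidefinite and a nonnegative matrix [5], so one may take $\mathcal R=\mathcal E_n$. For property (L) without a sign restriction, the following result shows that the threshold is exactly five.

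**Proposition 6.3.** *Statement (a) of Theorem 6.2 holds for $n=5$ if $A$ may have any sign pattern.*

*Proof.* As above, choose a positive definite $X\in\mathcal R^*\setminus\mathcal K_5$, and then $P\in\mathcal E_5^\circ$ with $\langle P,X\rangle<0$. Adding a positive multiple of $X^{-1}$ to $P$, we arrange that $\langle P,X\rangle=0$. A symmetric matrix of trace zero is orthogonally similar to one with zero diagonal [9]. So we can write $X=FF^T$, with $F$ square, in such a way that $F^TPF$ has zero diagonal. Put
$$\Omega:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}\oplus\begin{bmatrix}0&2\\-2&0\end{bmatrix}\oplus0,\qquad A_0:=F\Omega F^{-1}.$$
The kernel of $L_\Omega$ on $\mathcal S^5$ consists of diagonal matrices. Hence $F^TPF$ lies in the range of $L_{\Omega^T}$, and so $P=L_{A_0^T}(D_1)$ for some $D_1\in\mathcal S^5$. Since $L_{A_0^T}(X^{-1})=0$, we may take $D_1$ positive definite. Thus $A_0$ has property (L).

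This property is open, so $A:=A_0-\varepsilon e_1e_1^TX^{-1}$ also has it for small $\varepsilon>0$. As $L_A(X)=-2\varepsilon e_1e_1^T$, we get $\langle L_{A^T}(D),X\rangle<0$ for all $D\in\mathcal E_5^\circ$. Hence $L_{A^T}(D)\notin\mathcal R$. ∎

**A concluding remark.** We do not know whether Theorem 6.2 holds for $n=5$ with a single entry of the wrong sign. We also leave open the complexity, for near-**Z**-matrices, of the companion condition in [7, Theorem 3.8], which asks for $D\in\mathcal K_n^\circ$ with $L_A(D)\in\mathcal K_n^\circ$.
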